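\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{center}
{\Large \textbf{An elementary proof of asymptotic normality for the modified $d$HSIC estimator}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} This note gives a short proof of the theorem of Manfoumbi Djonguet and Nkiet (2022) that a weighted estimator of the $d$-variable Hilbert-Schmidt independence criterion ($d$HSIC) is asymptotically normal, whether or not the variables are jointly independent. The proof consists of a variance computation, an algebraic expansion and the characteristic function of a sum of bounded real variables. It uses no limit theorem in a Hilbert space. It also gives the order of the remainder, covers a zero limiting variance and extends to unbounded kernels and weights.

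\vskip 6mm

\noindent 1. INTRODUCTION

\vskip 3mm

\noindent Kernel embeddings make it possible to measure dependence between variables that take values in very general spaces, such as spaces of curves. Gretton et al. (2005) used them to define the Hilbert-Schmidt independence criterion (HSIC) of two variables, and Pfister et al. (2018) based tests of joint independence on its $d$-variable version, $d$HSIC. Under independence, the limit law of the usual estimator is a series of chi-square variables with unknown coefficients. One remedy, due to Ahmad (1993) for goodness-of-fit statistics, is to insert deterministic weights so that the limit becomes normal. It was applied to the maximum mean discrepancy by Makigusa and Naito (2020), to its version for several samples by Balogoun et al. (2021) and to HSIC by Manfoumbi Djonguet et al. (2022). The case of $d$HSIC, which is our subject, is the main theorem of Manfoumbi Djonguet and Nkiet (2022). Normal limits are also known for other statistics, such as the unweighted estimator under the alternative (Pfister et al. (2018)) or the martingale statistic of Laumann et al. (2026), but they do not contain this theorem. The only proofs of it that we know are the original one and, for $d=2$, that of Manfoumbi Djonguet et al. (2022). Both rely on the central limit theorem and the law of large numbers in Hilbert spaces, treat the deviations of the weights from $1$ by a separate lemma, and refer to Makigusa and Naito (2020) for a Lindeberg condition. For general $d$, a Gaussian limit for a tensor product of empirical embeddings is first derived by means of random operators. The functional delta method in its usual form (van der Vaart (1998), Chapter 20) would also start from a weak limit in a Hilbert space, and here it would have to be one for a triangular array. In this paper, we show that all these steps can be dropped. We regard the weighted empirical embedding as an estimator in its own right. The statistic is then a quadratic form in three vectors, and one variance computation shows that each of them has an error of order $n^{-1/2}$. Expanding the form leaves a sum of bounded independent real variables. This sum is the one found by Manfoumbi Djonguet and Nkiet (2022), and the principle of linearizing a statistic goes back to von Mises (1947) and Hoeffding (1948). The variance computation is classical too: it occurs, with weights, in the proof of Lemma 1 of Manfoumbi Djonguet et al. (2022), where only convergence to $0$ is drawn from it, and Balogoun et al. (2021) used the rate $n^{-1/2}$ of unweighted embeddings to discard quadratic terms. Our contribution is to show that this computation can replace every infinite-dimensional limit argument in the proof. Section 2 fixes the notation, Section 3 states the theorem and an extension of it, and Section 4 contains the proofs.

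\vskip 3mm

\noindent 2. KERNEL EMBEDDINGS AND $d$HSIC

\vskip 3mm

\noindent Let $d\geq 2$, and let $X=(X^{(1)},\cdots,X^{(d)})$ be a random variable in a product $\mathcal{X}=\mathcal{X}_1\times\cdots\times\mathcal{X}_d$ of measurable spaces. These are compact metric spaces in Manfoumbi Djonguet and Nkiet (2022), but no topology will be needed. Each $\mathcal{X}_\ell$ carries a measurable positive semi-definite kernel $K_\ell$, with real reproducing kernel Hilbert space (RKHS) $\mathcal{H}_\ell$. The RKHS of the kernel $K(x,y)=\prod_{\ell=1}^dK_\ell(x^{(\ell)},y^{(\ell)})$ is $\mathcal{H}=\mathcal{H}_1\otimes\cdots\otimes\mathcal{H}_d$, in which
\begin{equation}\label{tensor}
\Big(\bigotimes_{\ell=1}^d f_\ell\Big)(x)=\prod_{\ell=1}^df_\ell(x^{(\ell)})\quad\textrm{and}\quad\Big\Vert\bigotimes_{\ell=1}^d f_\ell\Big\Vert=\prod_{\ell=1}^d\Vert f_\ell\Vert
\end{equation}
(see Berlinet and Thomas-Agnan (2004)). We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ in all these spaces, and we say that a random vector is $O_P(r_n)$ when its norm is. The condition on the kernels is:

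\bigskip

\noindent $(\mathscr{A}_1):$ $K_1,\cdots,K_d$ are bounded.

\bigskip

\noindent The mean embeddings $m=\mathbb{E}(K(X,\cdot))$ and $m_\ell=\mathbb{E}(K_\ell(X^{(\ell)},\cdot))$ then exist, and are characterized by
\begin{equation}\label{embedding}
\langle m,f\rangle=\mathbb{E}(f(X)),\quad\langle m_\ell,g\rangle=\mathbb{E}(g(X^{(\ell)}))\qquad (f\in\mathcal{H},\ g\in\mathcal{H}_\ell).
\end{equation}
With $\nu=m_1\otimes\cdots\otimes m_d$, the criterion of Pfister et al. (2018) is
\[
d\textrm{HSIC}(X)=\Vert m-\nu\Vert^2.
\]
It vanishes under the hypothesis $\mathscr{H}_0$ that $X^{(1)},\cdots,X^{(d)}$ are jointly independent. The converse holds when $K$ is characteristic, a property that we do not require.

\vskip 3mm

\noindent 3. WEIGHTED ESTIMATOR AND ASYMPTOTIC NORMALITY

\vskip 3mm

\noindent Let $X_1,\cdots,X_n$ be independent copies of $X$. Fix $\gamma\in\,]0,1]$, and consider non-random positive weights $(w_{i,n}(\gamma))_{1\leq i\leq n}$, with mean $\overline{w}_n=\frac1n\sum_{i=1}^nw_{i,n}(\gamma)$, such that:

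\bigskip

\noindent $(\mathscr{A}_2):$ $\overline{w}_n=1+O(n^{-1})$;

\medskip

\noindent $(\mathscr{A}_3):$ $\sup_{n}\max_{1\leq i\leq n}w_{i,n}(\gamma)<+\infty$;

\medskip

\noindent $(\mathscr{A}_4):$ $\frac1n\sum_{i=1}^nw_{i,n}^2(\gamma)$ tends to a number $w^2(\gamma)>1$.

\bigskip

\noindent For instance, when $\gamma<1$, one can take the weights $1+(-1)^i\gamma$ of Ahmad (1993). The estimator of Manfoumbi Djonguet and Nkiet (2022) is
\begin{eqnarray}\label{estimator}
\widehat{\mathbf{D}}_{\gamma,n}&=&\frac{1}{n^2}\sum_{i,j=1}^n\prod_{\ell=1}^dK_\ell(X_i^{(\ell)},X_j^{(\ell)})+\frac{1}{n^{2d}}\prod_{\ell=1}^d\sum_{i,j=1}^nK_\ell(X_i^{(\ell)},X_j^{(\ell)})\nonumber\\
&&-\frac{2}{n^{d+1}}\sum_{i=1}^nw_{i,n}(\gamma)\prod_{\ell=1}^d\sum_{j=1}^nK_\ell(X_i^{(\ell)},X_j^{(\ell)}).
\end{eqnarray}
For $x\in\mathcal{X}$, put $\varphi(x)=K(x,\cdot)-m$,
\[
\psi(x)=\sum_{\ell=1}^dm_1\otimes\cdots\otimes m_{\ell-1}\otimes\big(K_\ell(x^{(\ell)},\cdot)-m_\ell\big)\otimes m_{\ell+1}\otimes\cdots\otimes m_d
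\]
and
\begin{equation}\label{uv}
\mathcal{U}(x)=\langle\varphi(x),m\rangle+\langle\psi(x),\nu-m\rangle,\qquad\mathcal{V}(x)=\langle\varphi(x),\nu\rangle.
\end{equation}
These are the functions $\mathcal{U}$ and $\mathcal{V}$ of that paper, where the $d$ terms subtracted in $\psi$ are gathered into $-d\,\nu$. Its Theorem 1 is assertion \eqref{clt} below, and its proof obtains \eqref{linear} with a remainder $o_P(n^{-1/2})$.

\begin{thm}\label{thm}
Under $(\mathscr{A}_1)$--$(\mathscr{A}_4)$, when $n\rightarrow+\infty$,
\begin{equation}\label{linear}
\widehat{\mathbf{D}}_{\gamma,n}-d\mathrm{HSIC}(X)=\frac2n\sum_{i=1}^n\Big(\mathcal{U}(X_i)-w_{i,n}(\gamma)\mathcal{V}(X_i)\Big)+O_P(n^{-1})
\end{equation}
and
\begin{equation}\label{clt}
\sqrt n\Big(\widehat{\mathbf{D}}_{\gamma,n}-d\mathrm{HSIC}(X)\Big)\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,\sigma_\gamma^2),
\end{equation}
with
\[
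\sigma_\gamma^2=4Var(\mathcal{U}(X_1))+4w^2(\gamma)Var(\mathcal{V}(X_1))-8Cov(\mathcal{U}(X_1),\mathcal{V}(X_1)).
\]
\end{thm}

\noindent Under $\mathscr{H}_0$ we have $m=\nu$, so that $\mathcal{U}=\mathcal{V}$ and $\sigma^2_\gamma=4(w^2(\gamma)-1)Var(\mathcal{V}(X_1))$. Since the linearization uses only second moments, the assumptions can be relaxed as follows.

\begin{prop}\label{prp}
The convergence \eqref{clt} still holds if, instead of $(\mathscr{A}_1)$--$(\mathscr{A}_4)$, the variables $K(X,X)$ and $K_\ell(X^{(\ell)},X^{(\ell)})$, $1\leq\ell\leq d$, are integrable and the weights are real numbers such that
\[
\overline{w}_n=1+o(n^{-1/2}),\quad\max_{1\leq i\leq n}\vert w_{i,n}(\gamma)\vert=o(\sqrt n),\quad\frac1n\sum_{i=1}^nw_{i,n}^2(\gamma)\rightarrow w^2(\gamma)<+\infty.
\]
\end{prop}

\noindent\textbf{Remark 1.} In \eqref{clt}, $\mathcal{N}(0,0)$ is the Dirac mass at $0$, and this case does occur. Let the $X^{(\ell)}$ be independent and uniform on the unit circle, with $K_\ell(s,t)=\exp(-\vert s-t\vert^2)$. By rotation invariance, $m=\nu$ is a constant function, and hence $\mathcal{U}=\mathcal{V}=0$. The original proof divides by the standard deviation of the sum in \eqref{linear}, so it needs a separate (easy) argument in this case. The proof below makes no such division.

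\vskip 3mm

\noindent 4. PROOFS

\vskip 3mm

\noindent 4.1. PRELIMINARY RESULT

\vskip 3mm

\noindent The following standard bound is our only probabilistic statement about random vectors.

\begin{lem}\label{l1}
Let $k$ be a measurable positive semi-definite kernel, let $Y,Y_1,Y_2,\cdots$ be i.i.d. with $\mathbb{E}(k(Y,Y))<+\infty$, and let $\mu=\mathbb{E}(k(Y,\cdot))$. For any real numbers $\lambda_{i,n}$ such that $\sum_{i=1}^n\lambda_{i,n}^2=O(n)$,
\[
S_n:=\frac1n\sum_{i=1}^n\lambda_{i,n}\big(k(Y_i,\cdot)-\mu\big)=O_P(n^{-1/2}).
\]
\end{lem}

\noindent\textit{Proof}. By definition of $\mu$, we have $\mathbb{E}(k(Y,y))=\mu(y)$ and $\mathbb{E}(\mu(Y))=\Vert\mu\Vert^2$. So the variable
\[
\langle k(Y_i,\cdot)-\mu,k(Y_j,\cdot)-\mu\rangle=k(Y_i,Y_j)-\mu(Y_i)-\mu(Y_j)+\Vert\mu\Vert^2
\]
has mean $0$ if $i\neq j$, and mean $\mathbb{E}(k(Y,Y))-\Vert\mu\Vert^2$ if $i=j$. Hence $\mathbb{E}(\Vert S_n\Vert^2)\leq n^{-2}\sum_{i=1}^n\lambda_{i,n}^2\,\mathbb{E}(k(Y,Y))=O(n^{-1})$, and Markov's inequality gives the result. \hfill $\Box$

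\vskip 3mm

\noindent 4.2. PROOF OF THEOREM \ref{thm}

\vskip 3mm

\noindent Write $w_i$ for $w_{i,n}(\gamma)$, put $\widehat{m}_\ell=\frac1n\sum_{i=1}^nK_\ell(X_i^{(\ell)},\cdot)$, and define the errors $a_n$, $b_n$ and $c_n$ by
\[
m+a_n=\frac1n\sum_{i=1}^nK(X_i,\cdot),\quad\nu+b_n=\bigotimes_{\ell=1}^d\widehat{m}_\ell,\quad m+c_n=\frac1n\sum_{i=1}^nw_iK(X_i,\cdot).
\]
By \eqref{tensor} and the reproducing property, the three terms of \eqref{estimator} are $\Vert m+a_n\Vert^2$, $\Vert\nu+b_n\Vert^2$ and $-2\langle m+c_n,\nu+b_n\rangle$. Therefore,
\begin{eqnarray}\label{identity}
\widehat{\mathbf{D}}_{\gamma,n}-\Vert m-\nu\Vert^2&=&2\langle a_n,m\rangle+2\langle b_n,\nu-m\rangle-2\langle c_n,\nu\rangle\nonumber\\
&&+\Vert a_n\Vert^2+\Vert b_n\Vert^2-2\langle c_n,b_n\rangle.
\end{eqnarray}
We have
\begin{equation}\label{ac}
a_n=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad c_n=\frac1n\sum_{i=1}^nw_i\varphi(X_i)+(\overline{w}_n-1)m,
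\end{equation}
where $(\overline{w}_n-1)m=O(n^{-1})$ by $(\mathscr{A}_2)$. Lemma \ref{l1}, with $\lambda_{i,n}=1$ or, thanks to $(\mathscr{A}_4)$, with $\lambda_{i,n}=w_i$, shows that $a_n$, $c_n$ and each $e_\ell:=\widehat{m}_\ell-m_\ell$ are $O_P(n^{-1/2})$. Now multiply out $\nu+b_n=\bigotimes_{\ell=1}^d(m_\ell+e_\ell)$. By \eqref{tensor}, a term with $r$ factors $e_\ell$ is $O_P(n^{-r/2})$. The term with $r=0$ is $\nu$, and those with $r=1$ add up to $\frac1n\sum_{i=1}^n\psi(X_i)$. Thus
\begin{equation}\label{b}
b_n=O_P(n^{-1/2})\quad\textrm{and}\quad b_n=\frac1n\sum_{i=1}^n\psi(X_i)+O_P(n^{-1}).
\end{equation}
By the Cauchy-Schwarz inequality, the second line of \eqref{identity} is $O_P(n^{-1})$. Inserting \eqref{ac} and \eqref{b} in the first line and comparing with \eqref{uv}, we get \eqref{linear}.

\medskip

By \eqref{linear} and Slutsky's theorem, \eqref{clt} reduces to finding the limit law of $T_n=n^{-1/2}\sum_{j=1}^n\xi_{j,n}$, where the $\xi_{j,n}=2(\mathcal{U}(X_j)-w_j\mathcal{V}(X_j))$, $1\leq j\leq n$, are independent real variables. Both $\mathcal{U}(x)$ and $\mathcal{V}(x)$ are sums of continuous linear forms evaluated at $K(x,\cdot)-m$ or at $K_\ell(x^{(\ell)},\cdot)-m_\ell$. So the $\xi_{j,n}$ are centered by \eqref{embedding}, and they are uniformly bounded by $(\mathscr{A}_1)$ and $(\mathscr{A}_3)$. Their average variance
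\[
v_n=4Var(\mathcal{U}(X_1))+\frac4n\sum_{j=1}^nw_j^2\,Var(\mathcal{V}(X_1))-8\,\overline{w}_n\,Cov(\mathcal{U}(X_1),\mathcal{V}(X_1))
\]
tends to $\sigma_\gamma^2$ by $(\mathscr{A}_2)$ and $(\mathscr{A}_4)$. For fixed $t\in\mathbb{R}$, Taylor's formula gives, with remainders that are uniform in $j$,
\[
\mathbb{E}\big(e^{\mathrm{i}tT_n}\big)=\prod_{j=1}^n\Big(1-\frac{t^2}{2n}\mathbb{E}(\xi_{j,n}^2)+O(n^{-3/2})\Big)=\exp\Big(-\frac{t^2v_n}{2}+O(n^{-1/2})\Big).
\]
This tends to $\exp(-t^2\sigma_\gamma^2/2)$, and L\'evy's continuity theorem yields \eqref{clt}. \hfill $\Box$

\vskip 3mm

\noindent 4.3. PROOF OF PROPOSITION \ref{prp}

\vskip 3mm

\noindent The embeddings still exist and Lemma \ref{l1} still applies. The only change in the proof of \eqref{linear} is that $(\overline{w}_n-1)m=o(n^{-1/2})$, so \eqref{linear} holds with a remainder $o_P(n^{-1/2})$. As before, the $\xi_{j,n}$ are independent and centered, and $v_n\rightarrow\sigma_\gamma^2$. For such variables, the Lindeberg-Feller theorem (van der Vaart (1998), Proposition 2.27) states that $T_n\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,\sigma_\gamma^2)$ provided that, for every $\varepsilon>0$,
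\[
L_n(\varepsilon):=\frac1n\sum_{j=1}^n\mathbb{E}\Big(\xi_{j,n}^2\mathbf{1}_{\{\vert\xi_{j,n}\vert>\varepsilon\sqrt n\}}\Big)\rightarrow0.
\]
The variable $G=\vert\mathcal{U}(X)\vert+\vert\mathcal{V}(X)\vert$ is square integrable, because $\Vert K(X,\cdot)\Vert$ and the $\Vert K_\ell(X^{(\ell)},\cdot)\Vert$ are. With $\beta_{j,n}=2(1+\vert w_j\vert)$ and $\beta_n^\ast=\max_j\beta_{j,n}$, we have
\[
L_n(\varepsilon)\leq\Big(\frac1n\sum_{j=1}^n\beta_{j,n}^2\Big)\,\mathbb{E}\Big(G^2\mathbf{1}_{\{G>\varepsilon\sqrt n/\beta_n^\ast\}}\Big).
\]
The first factor is bounded. The second tends to $0$ by dominated convergence, since $\beta_n^\ast=o(\sqrt n)$. \hfill $\Box$

\vskip 3mm

\noindent BIBLIOGRAPHY

\vskip 3mm

\noindent Ahmad, I.A. 1993. Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80, 466--472.

\noindent Balogoun, A.S.K., G.M. Nkiet, and C. Ogouyandjou. 2021. Asymptotic normality of a generalized maximum mean discrepancy estimator. \textit{Statistics and Probability Letters} 169, 108961.

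\noindent Berlinet, A., and C. Thomas-Agnan. 2004. \textit{Reproducing Kernel Hilbert Spaces in Probability and Statistics}. Kluwer.

\noindent Gretton, A., O. Bousquet, A. Smola, and B. Sch\"olkopf. 2005. Measuring statistical dependence with Hilbert-Schmidt norms. In \textit{Algorithmic Learning Theory}, 63--77. Berlin: Springer.

\noindent Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. \textit{Annals of Mathematical Statistics} 19, 293--325.

\noindent Laumann, F., Z. Liu, and M. Barahona. 2026. A martingale kernel independence test. ArXiv:2605.22549.

\noindent Makigusa, N., and K. Naito. 2020. Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \textit{Statistics and Probability Letters} 156, 108596.

\noindent Manfoumbi Djonguet, T.K., A. Mbina Mbina, and G.M. Nkiet. 2022. Testing independence of functional variables by an Hilbert-Schmidt independence criterion estimator. ArXiv:2206.11607.

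\noindent Manfoumbi Djonguet, T.K., and G.M. Nkiet. 2022. Kernel-based method for joint independence of functional variables. ArXiv:2208.06940.

\noindent Pfister, N., P. B\"uhlmann, B. Sch\"olkopf, and J. Peters. 2018. Kernel-based tests for joint independence. \textit{Journal of the Royal Statistical Society Series B} 80, 5--31.

\noindent van der Vaart, A.W. 1998. \textit{Asymptotic Statistics}. Cambridge University Press.

\noindent von Mises, R. 1947. On the asymptotic distribution of differentiable statistical functions. \textit{Annals of Mathematical Statistics} 18, 309--348.

\end{document}
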